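# Known post-processing can slow down the solution of feasibility problems with expensive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaiser and Thekale solve systems $c(x,u(x))=0$ by modelling only the expensive function $u$. They observe that moving known operations from $u$ into $c$ saves evaluations. We show that the opposite can happen by an unbounded factor, and on typical instances of a natural random family. Let the $m$ outputs of $u$ be independent copies of a smooth periodic stationary Gaussian field, and let the known operation be a normalized sum of terms $\varphi(u_i)$. Fix the number of variables and a small tolerance. For a sum of squares and accurate affine models, with probability arbitrarily close to one, their method needs $O(1)$ evaluations as $m\to\infty$ if the sum is hidden in the expensive function, and $\Theta(\sqrt m)$ if it is exposed. For smooth $\varphi$ with polynomially bounded derivatives, and Taylor or nondegenerate kriging models of any fixed order, we determine the exact power of $m$. The slowdown disappears exactly when $\varphi$ is odd up to a constant. These results assume a suitable fixed bound on the step length and a decrease condition that the model minimizer satisfies. The cause of the slowdown is that these models do not preserve the variance of the outputs.

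**Keywords:** feasibility problem, expensive function, composite model, derivative-free, trust-region, lower bound, Gaussian field

## 1 Introduction

We consider the problem of finding $x\in\mathbb R^n$ with

$$F(x):=c(x,u(x))=0, \tag{ES}$$

where $u:\mathbb R^n\to\mathbb R^m$ is expensive to evaluate and $c:\mathbb R^{n+m}\to\mathbb R^p$ is known and cheap. The filter trust-region method of Kaiser and Thekale [11] minimizes $f=\frac12\|F\|^2$. In each iteration it replaces $u$ by a local model and keeps $c$ as it is.

The boundary between $c$ and $u$ is chosen by the user. A known post-processing step of a simulation can be *hidden* in the expensive function or *exposed* as part of $c$. The convergence theorem in [11] covers both choices. Section 5.2 of that paper recommends exposing as much as possible, on the grounds that the resulting models are more accurate on average. In the example given there, the number of evaluations falls from 24 to 8. We ask how far this recommendation can be turned into a theorem.

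Models that keep a known outer function are widely used, for instance in least squares [3, 16], process optimization [8] and Bayesian optimization [2]. Worst-case upper bounds are given in [3, 9], and worst-case lower bounds for Gauss–Newton-type methods in [15]. These bounds do not compare two formulations of the same instance. The closest earlier results that we know are local. Gauss–Newton methods can be slow when the residual is large [7], and the benefit of lifting Newton's method along a chain of scalar functions depends on the signs of their curvatures [1]. A harmful cancellation is also easy to plant. Declare $w=\|x\|^2$ an extra expensive output and add $K(\|x\|^2-w)$ to an equation. Linearizing $w$ at $x_k$ then creates the false term $K\|x-x_k\|^2$. Such an example, however, says nothing about a claim made on average.

We therefore draw the outputs independently from a stationary Gaussian field, the usual probabilistic description of a simulation [12], and post-process them by summing $\varphi(u_i)$. Our aim is to show that harmful cancellation is then the rule, and to compute its cost. For smooth periodic fields, suitably bounded steps and a fixed small tolerance, the hidden formulation needs $O(1)$ evaluations as $m\to\infty$. Unless $\varphi$ is odd up to a constant, the exposed formulation needs

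$$\Theta\big(m^{1/(2jb-2)}\big).$$

Here $2j$ is the first positive even index at which $\varphi$ has a nonzero Hermite coefficient, and $b$ is the order at which the variance of the model departs from that of the field. Both statements hold with probability arbitrarily close to one, for models and trial points as in Assumptions 3 and 4. A weaker polynomial lower bound holds for every subproblem solver and acceptance rule. We are not aware of an earlier separation of this kind.

Section 2 describes the problems, the models and the algorithm. Section 3 proves the main theorem. Section 4 applies it to Taylor and kriging models, and also treats interpolation on sets of fixed size with unbounded steps. Section 5 discusses the scope of the results.

## 2 A family of random problems and the algorithm

### 2.1 The problems

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $Q_\delta=\{s:\|s\|_\infty\le\delta\}$, and $Z$ for a standard normal variable. All data except $m$ are fixed.

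**Assumption 1** *(Simulation)* The outputs $u_1,\dots,u_m$ are independent copies of a centred Gaussian field $U$ on $\mathbb R^n$. Its paths are $C^\infty$ and have a fixed period in each variable, and

$$\mathbb E\,U(x)U(y)=\int e^{\mathrm i\,\omega^\top(x-y)}\,d\mu(\omega).$$

Here $\mu$ is a symmetric probability measure with finite moments of all orders, and $\Sigma=\int\omega\omega^\top d\mu$ is positive definite.

Examples are the field with a periodized squared-exponential covariance, and $n^{-1/2}\sum_l(\xi_l\cos x_l+\zeta_l\sin x_l)$ with independent standard normal coefficients. Note that $U(x)$ is standard normal and is independent of $\nabla U(x)$, which has covariance $\Sigma$.

**Assumption 2** *(Cheap functions)* The map $\varphi:\mathbb R\to\mathbb R^p$ is $C^\infty$ and not constant, each of its derivatives is polynomially bounded, and $\mathbb E\varphi(Z)=0$. The map $a:\mathbb R^n\to\mathbb R^p$ is $C^2$ with bounded first and second derivatives.

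The system to be solved is

$$F(x)=a(x)+S(u(x))=0,\qquad S(w)=\frac1{\sqrt m}\sum_{i=1}^m\varphi(w_i). \tag{1}$$

For $\varphi(w)=w^2-1$ and constant $a$, it asks that the energy $\|u(x)\|^2$ take a prescribed value on the scale of its natural fluctuations. We compare two ways of writing (1) in the form (ES).

- In the **hidden** formulation, the expensive function is $S\circ u$ and $c(x,w)=a(x)+w$.
- In the **exposed** formulation, the expensive function is $u$ and $c(x,w)=a(x)+S(w)$.

In both cases, one evaluation is one run of the simulation.

### 2.2 The models

Fix an order $r\ge1$ and a step bound $0<\Delta<\infty$. A *scheme* assigns to a function $h$ and a centre $x$ the model

$$M_xh(s)=\sum_{|\beta|\le r}w_\beta(s)\,\partial^\beta h(x)$$

of $h(x+s)$. The weights $w_\beta$ are $C^\infty$ near $Q_\Delta$ and satisfy $w_\beta(s)=s^\beta/\beta!+O(\|s\|^2)$. The Taylor polynomial of degree $r$ is the basic example.

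**Assumption 3** *(Models)* Each component of the expensive function is modelled at $x_k$ by a fixed scheme. The value at $x_k$ is exact, and the derivatives of orders $1,\dots,r$ are replaced by estimates with error at most $1/m$.

Such estimates are obtained without derivatives by interpolation on a sufficiently small stencil of $\binom{n+r}{r}$ points [5]. Our upper bounds charge for these points. Our lower bounds hold even if the derivatives are free.

Let $c_k(s)$ be the residual at $x_k+s$ with the expensive function replaced by its model. Put

$$f_k(s)=\tfrac12\|c_k(s)\|^2,\qquad g_k=\nabla f_k(0),\qquad D_k(s)=f_k(0)-f_k(s).$$

### 2.3 The algorithm

We state Algorithm 1 of [11] for the case in which every model is valid, so that no model improvement steps occur. It uses the multidimensional filter of [10]. Let $y$ be the vector of absolute values of the components of $F(x)$. The point $x$ is *acceptable* if, for every filter entry $y'$, some $i$ satisfies

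$$y_i\le y'_i-\gamma_\vartheta\min(\|y\|,\|y'\|).$$

*Inserting* $x$ means adding $y$ to the filter and deleting the older entries that it dominates.

**Algorithm 1**

**Step 0: (Initialization)** Choose $x_0$, $0<\delta_0\le\Delta$, $\varepsilon>0$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $0<\eta_1<\eta_2<1$ and $0<\gamma_\vartheta<p^{-1/2}$. Start with $k=0$, an empty filter and RESTRICT = false.

**Step 1: (Stopping test)** Build the model at $x_k$. Stop if $\|g_k\|<\varepsilon$.

**Step 2: (Trial step)** Choose $s_k\in Q_{\delta_k}$ if RESTRICT is true, and $s_k\in Q_\Delta$ otherwise.

**Step 3: (Evaluation)** Compute $\rho_k=(f(x_k)-f(x_k+s_k))/D_k(s_k)$. Let $\hat x_k=x_k+s_k$ if $\rho_k\ge\eta_1$, and $\hat x_k=x_k$ otherwise.

**Step 4: (Acceptance)**

- If $\rho_k\ge\eta_1$ and $s_k\in Q_{\delta_k}$, let $x_{k+1}=\hat x_k$ and RESTRICT = false.
- Otherwise, if $\hat x_k$ is acceptable, insert it, and let $x_{k+1}=\hat x_k$ and RESTRICT = false.
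- Otherwise let $x_{k+1}=x_k$ and RESTRICT = true.

**Step 5: (Radius)** If $s_k\notin Q_{\delta_k}$, keep the radius. Otherwise choose $\delta_{k+1}\le\Delta$ in $[\gamma_0\delta_k,\gamma_1\delta_k]$, $[\gamma_1\delta_k,\delta_k]$ or $[\delta_k,\gamma_2\delta_k]$, according as $\rho_k<\eta_1$, $\eta_1\le\rho_k<\eta_2$ or $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

**Assumption 4** *(Trial step)* For a fixed $\chi\in(0,1]$ we have $D_k(s_k)\ge\chi D_k(s)$ for all $s$ on the segment $[0,s_k]$, and for all $s=-tg_k\in Q_{\delta_k}$ with $t\ge0$.

The global model minimizer, which is the preferred trial point in [11], satisfies this with $\chi=1$. So does the exact Cauchy point. The assumption implies $D_k(s_k)>0$ and, by the usual Cauchy argument [4], the sufficient decrease condition of [11].

We call iteration $k$ a *move* if $x_{k+1}\ne x_k$. By Step 3, every move has $\rho_k\ge\eta_1$ and strictly decreases $f$. Hence the number $N$ of evaluations is at least the number of moves. If the algorithm stops at iteration $T$, then $N\le\binom{n+r}{r}(T+1)$.

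## 3 Complexity analysis

The letter $C$ and the symbol $O$ denote constants that may depend on the fixed data and on a failure probability $\alpha$, but never on $m$ or $k$. The events constructed below depend only on $u$. Thus the conclusions hold simultaneously for all choices that the algorithm leaves open.

We begin with a standard bound on sums of random functions.

**Lemma 1** *Let $K\subset\mathbb R^d$ be a closed box with nonempty interior. Let $X$ be a random $C^\infty$ map near $K$ with $\int_K\mathbb E\|\partial^\beta X\|^2<\infty$ for all $\beta$, and let $X_1,\dots,X_m$ be independent copies. Then, for each $l$,*

$$\mathbb E\,\Big\|m^{-1/2}\sum_i(X_i-\mathbb EX)\Big\|^2_{C^l(K)}\le C .$$

**Proof:** A Sobolev space $H=H^{l'}(K)$ with $l'>l+d/2$ embeds continuously in $C^l(K)$. The map $X$ is a square-integrable random element of $H$. Its mean in $H$ is its pointwise mean, since point evaluations are continuous. The centred summands are orthogonal, so the expected squared $H$-norm of the normalized sum equals $\mathbb E\|X-\mathbb EX\|_H^2$. □

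By stationarity, the *variance* and the *bias* of a scheme,

$$v(s)=\mathbb E\,(M_xU(s))^2,\qquad B(s)=\mathbb E\,\varphi(M_xU(s))=\mathbb E\,\varphi\big(\sqrt{v(s)}\,Z\big),$$

do not depend on $x$. Since $U(x)$ and $\nabla U(x)$ are uncorrelated, $v(s)=1+O(\|s\|^2)$, and therefore $B(s)=O(\|s\|^2)$. We say that the scheme has *drift order* $b\ge2$ if

$$v(s)=1+V(s)+O(\|s\|^{b+1}),$$

where $V$ is a homogeneous polynomial of degree $b$ that vanishes only at $0$. Drift orders are computed in Section 4.

**Lemma 2** *Suppose that Assumptions 1 and 2 hold. If $\varphi$ is odd or $v\equiv1$, then $B\equiv0$. If $\varphi$ is not odd, there is a least $j\ge1$ such that*

$$A:=\mathbb E\,\varphi^{(2j)}(Z)\ne0 .$$

*If, in addition, the scheme has drift order $b$, then with $\nu=jb$ and $P=V^j/(2^jj!)$,*

$$B(s)=P(s)A+O(\|s\|^{\nu+1}). \tag{2}$$

**Proof:** The first claim follows from the symmetry of $Z$ and from $\mathbb E\varphi(Z)=0$.

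Gaussian integration by parts gives $\mathbb E\varphi^{(l)}(Z)=\mathbb E[\varphi(Z)\mathrm{He}_l(Z)]$, where $\mathrm{He}_l$ is the Hermite polynomial of degree $l$. If this vanishes for all even $l$, the even part of $\varphi$ is orthogonal to every Hermite polynomial and is zero. This proves that $j$ exists.

For $t>0$ let $\psi(t)=\mathbb E\varphi(\sqrt t\,Z)$. Integration by parts also gives $\psi^{(l)}(t)=2^{-l}\mathbb E\varphi^{(2l)}(\sqrt t\,Z)$. Hence

$$\psi(t)=\frac{(t-1)^j}{2^jj!}A+O(|t-1|^{j+1}).$$

Substituting $t=v(s)$ yields (2). □

The number $2j$ is the Hermite rank, in the sense of [13], of the even part of $\varphi$. The next lemma shows that the bias enters the exposed model multiplied by $\sqrt m$, while all other errors stay bounded.

**Lemma 3** *Suppose that Assumptions 1–3 hold, and let $\alpha>0$. For every $m$, the following holds with probability at least $1-\alpha$. We have $\|F(x_0)\|\le C$, and the first and second derivatives of $F$ are bounded by $C$ on $\mathbb R^n$. For every centre $x_k\in\mathbb R^n$ and all $s\in Q_\Delta$, the exposed model satisfies*

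$$c_k(s)=F(x_k+s)+\sqrt m\,B(s)+R_k(s),\qquad \|R_k(s)\|\le C\big(\|s\|^2+m^{-1/2}\|s\|\big). \tag{3}$$

*The hidden model satisfies (3) without the term $\sqrt m\,B(s)$. In both cases*

$$\|g_k-\nabla f(x_k)\|\le Cm^{-1/2}\|F(x_k)\|. \tag{4}$$

**Proof:** Each derivative of $X(x,s)=\varphi(M_xU(s))$ is bounded by a polynomial in finitely many derivatives of $U$ at $x$. Lemma 1 therefore applies on the product of a period cell and $Q_\Delta$. By Markov's inequality and periodicity, with probability at least $1-\alpha/2$ the map

$$G(x,s)=S(M_xu(s))-\sqrt m\,B(s)$$

has $C^{r+1}$-norm at most $C$ on $\mathbb R^n\times Q_\Delta$. Since $G(x,0)=S(u(x))$, this gives the bounds on $F$. It also gives the claim for the hidden model: the scheme agrees with the first-order Taylor polynomial of $S\circ u$ up to $C\|s\|^2$, and the derivative estimates contribute at most $C\|s\|/m$.

Now consider the exposed model. The maps $s\mapsto S(M_xu(s))$ and $s\mapsto S(u(x+s))$ have the same value and derivative at $0$, and $B(s)=O(\|s\|^2)$. Thus $s\mapsto G(x,s)-G(x+s,0)$ vanishes at $0$ together with its derivative. Its second derivatives are bounded by $C$, so it is $O(\|s\|^2)$. This is (3) for exact derivatives.

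To account for the estimates, put $C_0=\max_{Q_\Delta}\sum_\beta|w_\beta|$ and

$$L_i=\sup\{\|\varphi'(t)\|:\ |t|\le C_0(1+\|u_i\|_{C^r})\}.$$

By the Sobolev embedding on a period cell, every $C^l$-norm of $U$ has finite moments of all orders. Hence $\mathbb EL_i<\infty$, and $\sum_iL_i\le Cm$ with probability at least $1-\alpha/2$. The estimates change the model of each $u_i$ by at most $C\|s\|/m$. They therefore change $c_k(s)$ by at most

$$m^{-1/2}\sum_iL_i\,\frac{C\|s\|}{m}\le Cm^{-1/2}\|s\|.$$

This proves (3). Letting $s\to0$ in (3) gives $c_k(0)=F(x_k)$ and $\|\nabla c_k(0)-\nabla F(x_k)\|\le Cm^{-1/2}$, which implies (4). □

Next we show that the iterates have a fixed distance to travel.

**Lemma 4** *Suppose that Assumptions 1 and 2 hold and that $\varphi$ is not odd. For every $\alpha>0$ there are $\theta,R>0$ such that, for all large $m$ and with probability at least $1-\alpha$, every $x$ in the ball $\mathcal B=\{\|x-x_0\|\le R\}$ satisfies*

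$$\|\nabla f(x)\|\ge\theta,\qquad |A^\top F(x)|\ge\theta,\qquad \|F(x)\|>0.99\,\|F(x_0)\|. \tag{5}$$

**Proof:** By the central limit theorem, $(F(x_0),\nabla F(x_0))$ converges in distribution to a jointly Gaussian pair $(Y,W)$. The terms $\varphi(U(x_0))$ and $\varphi'(U(x_0))\nabla U(x_0)^\top$ are uncorrelated, so $Y$ and $W$ are independent.

Consider the proper subspace $\mathcal N=\{y\in\mathbb R^p:y^\top\varphi\equiv0\}$. The vector $A\ne0$ is orthogonal to $\mathcal N$, so $A\notin\mathcal N$ and $A^\top Y$ has positive variance. Thus, almost surely, $A^\top Y\ne0$ and hence $Y\notin\mathcal N$.

Given $Y=y\notin\mathcal N$, the vector $W^\top y$ is Gaussian with covariance $\mathbb E[(y^\top\varphi'(Z))^2]\,\Sigma$. This is positive definite, because $y^\top\varphi$ has mean zero and is not identically zero. So $W^\top Y\ne0$ almost surely.

It follows that, for some $\theta>0$ and all large $m$, both $\|\nabla f(x_0)\|$ and $|A^\top F(x_0)|$ exceed $2\theta$ with probability at least $1-\alpha/2$. In that case $\|F(x_0)\|\ge2\theta/\|A\|$. The bounds on $F$ in Lemma 3, applied with $\alpha/2$, give (5) on a ball whose radius does not depend on $m$. □

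The lower bound is proved in the following situation.

**Assumption 5** *(Nonvanishing bias)* The map $\varphi$ is not odd, the scheme has drift order $b$, and $B$ has no zero in $Q_\Delta\setminus\{0\}$.

By (2), the last condition follows from the first two if $\Delta$ is a sufficiently small constant. Under Assumption 5, (2) and compactness give

$$C^{-1}\|s\|^\nu\le\|B(s)\|\le C\|s\|^\nu\qquad\text{on }Q_\Delta . \tag{6}$$

**Lemma 5** *Suppose that Assumptions 1–3 and 5 hold. On the events of Lemmas 3 and 4, for large $m$ and $x_k\in\mathcal B$, the exposed formulation has the following properties.*

*(i) Every $s\in Q_\Delta$ with $D_k(s)\ge0$ satisfies $\|s\|\le Cm^{-1/(2\nu)}$.*

*(ii) Under Assumption 4, every move satisfies $\|s_k\|\le Cm^{-1/(2\nu-2)}$.*

**Proof:** If $D_k(s)\ge0$, then $\|c_k(s)\|\le\|F(x_k)\|\le C$. The terms $F(x_k+s)$ and $R_k(s)$ in (3) are bounded as well. So $\sqrt m\,\|B(s)\|\le C$, and (6) gives

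$$\sqrt m\,\|s\|^\nu\le C. \tag{7}$$

This proves (i).

For (ii), let $s=s_k$, $z=\sqrt m\,P(s)$ and $\sigma=A^\top F(x_k)$. Then $|z|\le C$ by (7), and $|\sigma|\ge\theta$ by (5). For $0\le t\le1$, equations (2), (3) and (7) give

$$c_k(ts)=F(x_k)+t^\nu zA+O(\|s\|),$$

and therefore

$$D_k(ts)=-t^\nu z\sigma-\tfrac12t^{2\nu}z^2\|A\|^2+O(\|s\|). \tag{8}$$

Suppose first that $z\sigma\ge0$, so that the bias increases the predicted residual. Then $D_k(s)\ge0$ and (8) with $t=1$ give $|z|\le C\|s\|$.

Suppose now that $z\sigma<0$, so that the bias predicts a decrease. Put $y=\min\{|z|,\theta/(2\|A\|^2)\}$ and choose $t\in(0,1]$ with $t^\nu|z|=y$. By (8),

$$D_k(ts)\ge \tfrac34\theta y-C\|s\|.$$

On the other hand, Assumption 4 and $\rho_k\ge\eta_1$ give

$$\eta_1\chi D_k(ts)\le\eta_1D_k(s)\le f(x_k)-f(x_k+s)\le C\|s\|.$$

Hence $y\le C\|s\|$. By (i), the right-hand side is less than $\theta/(2\|A\|^2)$ for large $m$, so $y=|z|$.

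In both cases $\sqrt m\,|P(s)|\le C\|s\|$. Since $|P(s)|\ge C^{-1}\|s\|^\nu$, this proves (ii). □

The matching upper bound follows from the usual trust-region counting argument, as in [3, 9].

**Lemma 6** *Suppose that Assumptions 1–4 hold, and fix $\varepsilon>0$. Put $\ell=1$ in the hidden formulation, and also in the exposed formulation if $B\equiv0$. Put $\ell=m^{-1/(2\nu-2)}$ in the exposed formulation if (2) holds. On the event of Lemma 3 and for large $m$, Algorithm 1 stops within $C/\ell$ iterations, where $C$ may depend on $\varepsilon$.*

**Proof:** We have $\|F(x_k)\|\le\|F(x_0)\|\le C$ for all $k$. Let $0<\tau\le\min(1,\Delta)$ and $s\in Q_{\tau\ell}$. The bias term in (3), if present, is at most $C\sqrt m\,\|s\|^\nu\le C\tau\|s\|$. By (3) and (4), both

$$|f_k(s)-f(x_k+s)|\qquad\text{and}\qquad|f(x_k+s)-f(x_k)-g_k^\top s|$$

are at most $C(\tau+m^{-1/2})\|s\|_\infty$. Fix $\tau$ so small that, for large $m$, this is at most $\zeta\|s\|_\infty$ with $\zeta=\chi(1-\eta_2)\varepsilon/4$.

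Consider an iteration with $\|g_k\|\ge\varepsilon$, and put $d_k=\min(\delta_k,\tau\ell)$. Assumption 4 with $s=-d_kg_k/\|g_k\|$ yields

$$D_k(s_k)\ge\chi(\varepsilon-2\zeta)d_k\ge\tfrac12\chi\varepsilon d_k. \tag{9}$$

If $\delta_k\le\tau\ell$ and $s_k\in Q_{\delta_k}$, it follows that $|\rho_k-1|\le2\zeta/(\chi\varepsilon)<1-\eta_2$, and the radius is not reduced. Consequently $\delta_k\ge\min(\delta_0,\gamma_0\tau\ell)\ge\ell/C$ throughout. By (9), each move decreases $f$ by at least $\ell/C$. The number $T_1$ of moves is therefore at most $C/\ell$.

Let $T_2$ count the iterations with $s_k\in Q_{\delta_k}$ that are not moves. Each multiplies the radius by at most $\gamma_1$, and only moves can enlarge it. Thus $\ell/C\le\delta_0\gamma_2^{T_1}\gamma_1^{T_2}$, which gives $T_2\le C/\ell$.

Every remaining iteration is not a move and starts with RESTRICT = false. In a block of consecutive iterations without a move, only the current iterate can be inserted. Its residual is nonzero, so it is no longer acceptable once it has been inserted. Hence at most one iteration of the block ends with RESTRICT = false, and at most two start that way. There are at most $T_1+1$ blocks, so the total number of iterations is at most $3T_1+T_2+2$. □

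We can now state the main result.

**Theorem 1** *Suppose that Assumptions 1–4 hold, and let $\alpha\in(0,1)$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, there are $C$ and $m_0$ with the following property. For every $m\ge m_0$, with probability at least $1-\alpha$, the number $N$ of evaluations used by Algorithm 1 satisfies:*

*(a) $N\le C$ in the hidden formulation;*

*(b) $N\le C$ in the exposed formulation, if $\varphi$ is odd or $v\equiv1$;*

*(c) in the exposed formulation under Assumption 5, with $j$ as in Lemma 2,*

$$C^{-1}m^{1/(2jb-2)}\le N\le C\,m^{1/(2jb-2)} .$$

*The lower bound in (c) already applies to the number of evaluations before an iterate with $\|F(x_k)\|\le0.99\,\|F(x_0)\|$ is reached.*

*Moreover, in the situation of (c), consider any sequence starting at $x_0$ with $x_{k+1}-x_k\in Q_\Delta$ and $D_k(x_{k+1}-x_k)\ge0$, whether or not it comes from Algorithm 1 or satisfies Assumption 4. It needs at least $C^{-1}m^{1/(2jb)}$ steps to achieve that reduction or to reach $\|g_k\|<\varepsilon$.*

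**Proof:** Apply Lemma 3 and, if $\varphi$ is not odd, Lemma 4, each with failure probability $\alpha/2$. All upper bounds follow from Lemmas 2 and 6.

For the lower bounds take $\varepsilon_0=\theta/2$. By (4) and (5), for large $m$ no point of $\mathcal B$ passes the stopping test or achieves the one percent reduction. The iterates must therefore leave $\mathcal B$, so the steps taken from points of $\mathcal B$ have total length greater than $R$. Part (ii) of Lemma 5 now gives the lower bound in (c), and part (i) gives the last assertion. □

The last assertion shows that a different subproblem solver, radius rule or nonmonotone filter cannot remove the slowdown. Also, multiplying $F$ by a constant affects only the stopping test. The lower bounds for a one percent reduction are therefore independent of the normalization in (1).

The separation includes problems on which the algorithm finds an almost feasible point. The bound on the derivative of $S\circ u$ in Lemma 3 does not depend on $a$. If $a$ is affine and $\|\nabla a^\top y\|\ge K\|y\|$ for all $y$, with a sufficiently large constant $K$, then $\|\nabla f\|\ge\|F\|$ everywhere on the event of that lemma. For large $m$, both formulations then stop with $\|F(x_k)\|\le2\varepsilon$.

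## 4 Particular models

### 4.1 Taylor and kriging models

The *kriging scheme* of order $r$ is

$$M_xU(s)=\mathbb E\big[U(x+s)\mid\partial^\beta U(x),\ |\beta|\le r\big].$$

It has the least mean-square error among all models built from these data. We call it *nondegenerate* if no nonzero polynomial of degree at most $r+1$ vanishes on the support of $\mu$. This holds for the periodized squared-exponential covariance, whose spectral measure is supported on a whole lattice.

**Lemma 7** *Under Assumption 1, the Taylor scheme of degree $r$ has drift order $2\lfloor r/2\rfloor+2$. A nondegenerate kriging scheme of order $r$ is a scheme in the sense of Section 2.2 and has drift order $2r+2$.*

**Proof:** Let $E_r(z)=\sum_{l\le r}z^l/l!$. For the Taylor scheme,

$$v(s)=\int|E_r(\mathrm i\,\omega^\top s)|^2\,d\mu(\omega).$$

The expansion of the integrand is the classical calculation of the amplitude error of explicit Runge–Kutta methods, compare [14]. From $(e^{-z}E_r(z))'=-e^{-z}z^r/r!$ we get

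$$e^{-z}E_r(z)=1-\frac{z^{r+1}}{(r+1)!}+\frac{z^{r+2}}{r!\,(r+2)}+O(z^{r+3}).$$

Multiply this by the same expansion at $-z$. The lowest term of the polynomial $E_r(z)E_r(-z)-1$ is then $-2z^{r+1}/(r+1)!$ for odd $r$, and $2z^{r+2}/(r!\,(r+2))$ for even $r$. So the leading term of $v(s)-1$ is a nonzero multiple of $\int(\omega^\top s)^b\,d\mu$, with $b=2\lfloor r/2\rfloor+2$. This integral is positive for $s\ne0$, because $b$ is even and $\Sigma$ is positive definite.

For kriging, a polynomial $q$ satisfies $\mathbb E(q(\partial)U(x))^2=\int|q(\mathrm i\omega)|^2d\mu$. Nondegeneracy thus makes the variables $\partial^\beta U(x)$, $|\beta|\le r+1$, linearly independent in $L^2$. Let $\Pi$ be the orthogonal projection onto the span of those with $|\beta|\le r$. Then $M_xU(s)=\Pi U(x+s)$, and its weights are smooth and independent of $x$. Since $\Pi$ fixes the Taylor polynomial of degree $r$, the weights equal $s^\beta/\beta!+O(\|s\|^{r+1})$. By Pythagoras' theorem and Taylor expansion in $L^2$,

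$$1-v(s)=\|(I-\Pi)U(x+s)\|_{L^2}^2=\Big\|(I-\Pi)\frac{(s^\top\nabla)^{r+1}U(x)}{(r+1)!}\Big\|^2_{L^2}+O(\|s\|^{2r+3}).$$

The leading term is a homogeneous polynomial of degree $2r+2$. By linear independence it is positive for $s\ne0$. □

**Corollary 1** *Suppose that Assumptions 1–4 hold with a Taylor or a nondegenerate kriging scheme, and that $\Delta$ is a sufficiently small constant. If $\varphi$ is odd, the exposed formulation obeys Theorem 1(b). Otherwise it obeys Theorem 1(c), with $b$ from Lemma 7. For Taylor schemes with $r\le2$, and $\varphi$ with a strictly convex component, Theorem 1(c) holds with $j=1$ for every finite $\Delta$.*

**Proof:** Only the last sentence needs proof. We have $|E_1(\mathrm it)|^2=1+t^2$ and $|E_2(\mathrm it)|^2=1+t^4/4$, so $v(s)>1$ for all $s\ne0$. If $\varphi_1$ is strictly convex, then $\varphi_1(tz)+\varphi_1(-tz)$ is strictly increasing in $t>0$ for each $z\ne0$. Thus the first component of $B(s)$ is positive for $s\ne0$, and Assumption 5 holds. Finally $\mathbb E\varphi_1''(Z)>0$, so $j=1$. □

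The normalized affine scheme

$$M_xh(s)=\frac{h(x)+\nabla h(x)^\top s}{\sqrt{1+s^\top\Sigma s}} \tag{10}$$

has $v\equiv1$ and therefore falls under Theorem 1(b). It uses the same data as first-order kriging, and its mean-square error for the outputs is no smaller. Yet, for $\varphi$ that is not odd, it needs fewer evaluations than nondegenerate kriging by an unbounded factor. Table 1 collects some cases.

| Scheme | $b$ | hidden | exposed, $w^3$ | exposed, $w^2-1$ | exposed, $w^4-6w^2+3$ |
|---|---|---|---|---|---|
| Taylor, $r=1$ | 2 | $1$ | $1$ | $m^{1/2}$ | $m^{1/6}$ |
| Taylor, $r=2,3$ | 4 | $1$ | $1$ | $m^{1/6}$ | $m^{1/14}$ |
| Kriging, $r=1$ | 4 | $1$ | $1$ | $m^{1/6}$ | $m^{1/14}$ |
| Kriging, $r=2$ | 6 | $1$ | $1$ | $m^{1/10}$ | $m^{1/22}$ |
| Scheme (10) | – | $1$ | $1$ | $1$ | $1$ |

Table 1: Order of the number of evaluations for three choices of $\varphi(w)$, by Theorem 1 and Corollary 1

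### 4.2 Interpolation models and unbounded steps

Derivative-free codes often interpolate on sets as large as the trust region, and the unrestricted subproblem in [11] has no bound on the step. For a uniformly convex $\varphi$, the lower bound $\sqrt m$ survives both features, as long as the interpolation sets stay below a fixed size.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold with $p=1$ and $\varphi''\ge\lambda>0$. For every $\kappa\ge1$ there is $h_0>0$, independent of $m$, with the following property. Run Algorithm 1 in the exposed formulation with $\Delta=\infty$, where*

- *the model of $u$ is the affine interpolant at $x_k,x_k+y_1,\dots,x_k+y_n$, and the matrix $Y=[y_1,\dots,y_n]$ is chosen arbitrarily in each iteration subject to $\|Y\|\le h_0$ and $\|Y\|\,\|Y^{-1}\|\le\kappa$;*
- *$s_k$ has least norm among the global minimizers of $f_k$ on the set in Step 2.*

*For each $\alpha>0$ and all large $m$, with probability at least $1-\alpha$, every move has length at most $C/\sqrt m$, and at least $\sqrt m/C$ evaluations are needed to reach $|F(x_k)|\le0.99\,|F(x_0)|$.*

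**Proof:** Lemma 1, applied to $\nabla U\nabla U^\top$, shows that $m^{-1}\nabla u(x)^\top\nabla u(x)\to\Sigma$ in probability, uniformly in $x$. By the law of large numbers, $\sum_i\|u_i\|^2_{C^2}\le2m\,\mathbb E\|U\|^2_{C^2}$ with probability tending to one.

Let $J$ be the slope of the interpolant. The columns of $(J-\nabla u(x_k))Y$ are first-order Taylor remainders of $u$. Hence

$$\|J-\nabla u(x_k)\|\le C_1\sqrt m\,\|Y\|^2\|Y^{-1}\|\le C_1\kappa h_0\sqrt m,$$

where $C_1$ depends only on $n$ and the law of $U$. Let $\sigma_0^2$ be the least eigenvalue of $\Sigma$ and take $h_0=\sigma_0/(4C_1\kappa)$. With probability tending to one, all permitted slopes then satisfy $\|Js\|\ge\frac12\sigma_0\sqrt m\,\|s\|$ for all $s$. Since $\nabla^2a$ is bounded, for large $m$ we have, on all of $\mathbb R^n$,

$$\nabla^2c_k\succeq\lambda m^{-1/2}J^\top J-CI\succeq\Lambda I,\qquad\Lambda:=\tfrac18\lambda\sigma_0^2\sqrt m .$$

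In particular $c_k$ is coercive, so $s=s_k$ exists. We claim that

$$|c_k(0)|-|c_k(s)|\ge\tfrac12\Lambda\|s\|^2. \tag{11}$$

Since the algorithm has not stopped, $c_k(0)\ne0$ and $s\ne0$. The function $q(t)=c_k(ts)$ has no zero in $(-1,1)$, because a zero would give a minimizer of smaller norm. Also $q''\ge\Lambda\|s\|^2$.

If $q(0)>0$, then $q\ge0$ on $[0,1]$, and its minimum there is attained at $1$. So $q'(1)\le0$, and $q(0)\ge q(1)+\frac12\Lambda\|s\|^2$. If $q(0)<0$, minimality of $s$ gives $q(-1)\le q(1)\le0$. Therefore

$$2q(1)\ge q(1)+q(-1)\ge2q(0)+\Lambda\|s\|^2.$$

This proves (11) in both cases.

By (11), $D_k(s)\ge\frac14\Lambda|F(x_k)|\,\|s\|^2$. On the event of Lemma 3, $F$ is Lipschitz continuous with constant $C$, so $f(x_k)-f(x_k+s)\le C|F(x_k)|\,\|s\|$. A move has $\rho_k\ge\eta_1$, and hence $\|s\|\le4C/(\eta_1\Lambda)$. By Lemma 4, the iterates must travel a distance $R$ before the residual falls by one percent. □

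The proof of Lemma 6 uses (3) only on a small cube. Its upper bounds for affine models as in Assumption 3 therefore remain true for $\Delta=\infty$.

### 4.3 Few outputs

The loss of model accuracy does not require large $m$. Take $\varphi(w)=w^2-1$ and exact first-order Taylor models at a fixed point. Fix a direction $d\ne0$, denote derivatives along $d$ by primes, and put $\lambda_l=\int(\omega^\top d)^l\,d\mu$. The coefficient of $t^2$ in the model error at the step $td$ is

$$e_{\rm hid}=m^{-1/2}\sum_i\big((u_i')^2+u_iu_i''\big)\qquad\text{or}\qquad e_{\rm exp}=m^{-1/2}\sum_iu_iu_i''$$

in the hidden and the exposed formulation, respectively.

The product $u_iu_i''$ has mean $-\lambda_2$ and variance $\lambda_4+\lambda_2^2$. The square $(u_i')^2$ is independent of it and has mean $\lambda_2$ and variance $2\lambda_2^2$. Thus

$$\mathbb E\,e_{\rm hid}^2=\lambda_4+3\lambda_2^2,\qquad \mathbb E\,e_{\rm exp}^2=\lambda_4+(m+1)\lambda_2^2 .$$

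For every covariance allowed by Assumption 1, exposing a sum of squares lowers the leading mean-square error if $m=1$, leaves it unchanged if $m=2$, and raises it if $m\ge3$.

## 5 Conclusion

For the method of Kaiser and Thekale, the cost of the exposed formulation cannot be bounded in terms of the cost of the hidden one, even on typical instances of a Gaussian family. The reason is that stationarity makes the curvature of the post-processing cancel, in the mean, against the curvature of the simulation. A model that keeps the first and truncates the second has a systematic error, and this error adds up over the outputs. Theorem 1 gives the exact order in $m$ of the resulting number of evaluations. It also shows that a variance-preserving model removes the slowdown.

The results concern a fixed number of variables, a fixed tolerance and independent stationary outputs. They do not cover outputs whose mean depends on $x$, models built from a growing number of points, or runs in which model improvement points become iterates. They do not contradict the experiments in [11]. They do show that any theorem in favour of exposing structure needs a hypothesis that excludes this cancellation.
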